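\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Uu}{\mathbb{U}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\def\geq{\geqslant}
\def\leq{\leqslant}

\title[Speed of convergence for the largest root]{The exact speed of convergence for the largest root of a complex Kac polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

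\begin{document}

\begin{abstract}
Let $F_n$ be the distribution function of the largest root modulus of a polynomial of degree $n$ with independent standard complex Gaussian coefficients. It is known to converge to $F_\infty(y)=\prod_{k\geq1}(1-y^{-2k})$ for $y>1$. We prove that $F_n\geq F_\infty$ for every $n$, and that the Kolmogorov distance between the two laws is equivalent to $24^{1/4}n^{5/4}e^{-\pi\sqrt{2n/3}}$. We also find how far into the lower tail the limit law remains valid: for $y_n>1$, one has $F_n(y_n)\sim F_\infty(y_n)$ if and only if $ny_n^{-2n}\to0$. The proofs use H\"ormander's $L^2$ estimate on the set of zero-free polynomials and an exact integration by parts formula on the hole event.
\end{abstract}

\maketitle

\section{Introduction}

Let $(G_k)_{k\geq0}$ be independent random variables with density $\pi^{-1}e^{-|z|^2}$ on $\Cc$. We study the complex Kac polynomial and its largest root modulus,
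\begin{align*}
P_n(z):=\sum_{k=0}^nG_kz^k,\qquad \rho_n:=\max\{|z|:P_n(z)=0\},\qquad F_n(y):=\Pp(\rho_n\leq y).
\end{align*}
Reversing the coefficients shows that $F_n(y)$ is a hole probability: it is the probability that $P_n$ has no zero in the disk of radius $1/y$. Butez \cite{Butez} proved that $\rho_n$ converges in law, and the limit is explicit thanks to the work of Peres and Vir\'ag \cite{PV} on the zeroes of $\sum_{k\geq0}G_kz^k$.

\begin{theorem}[Butez, Peres--Vir\'ag]\label{Thm:Known}
For all $y>0$, $F_n(y)$ converges to $F_\infty(y)$, where $F_\infty(y):=\prod_{k\geq1}(1-y^{-2k})$ if $y>1$ and $F_\infty(y):=0$ otherwise.
\end{theorem}

Barhoumi-Andr\'eani \cite{BA} gave a second derivation of this theorem, expressed $\log F_\infty$ with the sum of divisors function, studied the regime $y<1$, and asked for the behaviour of $F_n$ near $y=1$. Since then, Butez and Garc\'ia-Zelada \cite{BGZ} have obtained the same limit for a large class of radial ensembles. For the infinite series, hole probabilities have been studied with other variances \cite{BNPS} and with a prescribed constant term \cite{FI,FKP}. To our knowledge, neither the speed of convergence in Theorem \ref{Thm:Known} nor the range of $y=y_n$ in which $F_\infty$ is an equivalent of $F_n$ has been determined.

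We answer both questions, and so find how far Theorem \ref{Thm:Known} can be improved. The first step is a lower bound valid at every degree.

\begin{theorem}[Lower bound]\label{Thm:Lower}
For all $n\geq1$ and $y>0$,
\begin{align*}
F_n(y)\geq F_{n+1}(y)\geq F_\infty(y).
\end{align*}
Moreover, $t\mapsto\log F_n(e^t)$ is concave on $\Rr$.
\end{theorem}

Our main theorem measures the gap between $F_n$ and $F_\infty$.

\begin{theorem}[Finite degree correction]\label{Thm:Main}
There is an integer $n_0$ such that, for all $n\geq n_0$ and $y\geq2^{1/n}$,
\begin{align*}
\log\frac{F_n(y)}{F_\infty(y)}=\frac{n+1}{y^{2(n+1)}}\left(1+O\left(\frac{(\log n)^7}{y^{n/3}}\right)\right),
\end{align*}
with an absolute implied constant.
\end{theorem}

This is an asymptotic equivalent as soon as $y^n/(\log n)^{21}\to\infty$, which is enough for the two following consequences.

\begin{corollary}[Speed of convergence]\label{Cor:Speed}
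Let $p(n)$ be the number of partitions of $n$. As $n\to\infty$,
\begin{align*}
\sup_{y>0}|F_n(y)-F_\infty(y)|\ \sim\ 24^{1/4}\,n^{5/4}\,e^{-\pi\sqrt{2n/3}}\ \sim\ \frac{(n/96)^{1/4}}{p(n)}.
\end{align*}
\end{corollary}

\begin{corollary}[Range of validity]\label{Cor:Range}
Let $y_n>1$. If $ny_n^{-2n}\to\lambda\in[0,+\infty]$, then $F_n(y_n)/F_\infty(y_n)\to e^\lambda$. Hence $F_n(y_n)\sim F_\infty(y_n)$ if and only if $ny_n^{-2n}\to0$. In the critical window, for fixed $t\in\Rr$,
\begin{align*}
\Pp\left(\rho_n\leq e^{(\log n+t)/(2n)}\right)\sim\sqrt{\frac{2\pi n}{\log n}}\ \exp\left(-\frac{\pi^2n}{6(\log n+t)}+e^{-t}\right).
\end{align*}
\end{corollary}

In the critical window, the probabilities are as small as $e^{-cn/\log n}$, while the tail of the series is only polynomially small compared with $P_n$. Additive error bounds are of no use there, and we work throughout conditionally on the hole event.

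Several ingredients come from earlier work. Deducing concavity from H\"ormander's estimate \cite{Ho} in the presence of rotational symmetries is the mechanism of Berndtsson's complex Pr\'ekopa theorem \cite{Be} (see also \cite{CE}). Concavity in the logarithms of the variances is an analogue of the (B) theorem of \cite{CFM}. We take from \cite{PV} the fact that conditioning the series to vanish at a point multiplies it by a Blaschke factor. The effect of such a factor on the first coefficients is the energy delay identity of signal theory \cite{Ro}. Finally, the annex uses negative moments at equally spaced points, in the spirit of \cite{BNPS}.

The article is organised as follows. Section \ref{Sec:Lower} proves Theorem \ref{Thm:Lower}. Section \ref{Sec:Main} proves Theorem \ref{Thm:Main} by interpolating between the polynomial and the series, and Section \ref{Sec:Cor} deduces the corollaries. Section \ref{Sec:Conclusion} discusses what remains open. One estimate needed in Section \ref{Sec:Main} is proved in the annex.

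\section*{Notations and properties}

The letters $C,c$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. We write $\Dd(r)$ for the closed disk of radius $r$ centred at $0$, $\Uu(r)$ for its boundary, and $\nu$ for the uniform probability measure on $\Uu(r)$. For $h=\sum_k\widehat h(k)z^k$, we set $\|h\|^2:=\sum_k|\widehat h(k)|^2$. The Wirtinger derivatives in the variable $G_k$ are $\partial_k$ and $\dbar_k$.

We always take $r:=1/y$, and $\He$ is the set of analytic functions with no zero in $\Dd(r)$. Thus $F_n(y)=\Pp(P_n\in\He)$. For $y>1$ we set
\begin{align*}
q:=r^2,\quad\delta:=1-q,\quad N:=n+1,\quad Q:=q^N,\quad\eps:=r^{n-1},\quad L:=\log(N/Q).
\end{align*}
Under the assumptions of Theorem \ref{Thm:Main} one has $Q\leq1/4$ and $1-Q\leq N\delta\leq\log(1/Q)$, hence
\begin{align}\label{Eq:Sizes}
\tfrac12\leq N\delta\leq L,\qquad N\leq e^L,\qquad e^{-L}\leq Q\leq\eps\leq r.
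\end{align}

Since $1-q^m\geq m\delta q^{m-1}$, we have
\begin{align}\label{Eq:Crude}
-\log F_\infty(y)=\sum_{m\geq1}\frac{q^m}{m(1-q^m)}\leq\frac2\delta.
\end{align}
We also use the classical asymptotics (see \cite{HR})
\begin{align}\label{Eq:Eta}
F_\infty(e^{\tau/2})\underset{\tau\to0^+}{\sim}\sqrt{\frac{2\pi}\tau}\,e^{-\pi^2/(6\tau)},\qquad p(n)\underset{n\to\infty}{\sim}\frac{e^{\pi\sqrt{2n/3}}}{4\sqrt3\,n}.
\end{align}

Last, let $\sigma=(\sigma_k)_{k\geq0}$ be bounded and nonnegative, with $\sigma_0>0$, and let $r<1$. Almost surely $\sum_k\sigma_kG_kz^k$ has no zero on $\Uu(r)$, because $G_0$ avoids any given curve. By Rouch\'e's theorem, if a uniformly bounded sequence of such $\sigma$'s converges termwise to such a $\sigma$, then the indicators of the hole events converge almost surely. The same holds for all $r>0$ when the degree stays bounded. We refer to this as \emph{continuity}.

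\section{A lower bound at every degree}\label{Sec:Lower}

\subsection{Reminders on the \texorpdfstring{$\dbar$}{d-bar}-equation}

We need H\"ormander's theorem \cite[\S2.2]{Ho} for the weight $e^{-|z|^2}$. It states that if $\Omega\subset\Cc^d$ is open and pseudoconvex, and if $\Phi$ is smooth on $\Omega$, then there exists $v$ such that $v-\Phi$ is holomorphic and
\begin{align*}
\int_\Omega|v|^2e^{-|z|^2}\leq\int_\Omega\sum_k\left|\frac{\partial\Phi}{\partial\bar z_k}\right|^2e^{-|z|^2},
\end{align*}
provided the right side is finite. Suppose in addition that $\Phi\in L^2(\Omega,e^{-|z|^2})$ is orthogonal to the holomorphic functions of this space. Then $\Phi$ has norm at most that of $v$, so
\begin{align}\label{Eq:Hormander}
\int_\Omega|\Phi|^2e^{-|z|^2}\leq\int_\Omega\sum_k\left|\frac{\partial\Phi}{\partial\bar z_k}\right|^2e^{-|z|^2}.
\end{align}

\subsection{The coefficients on the hole event}

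Fix $r>0$, $M\geq1$ and $\sigma_0,\dots,\sigma_M>0$. Define
\begin{align*}
\Omega:=\Big\{G\in\Cc^{M+1}:\ \sum_{k=0}^M\sigma_kG_kz^k\in\He\Big\},\qquad H(\sigma):=\Pp(G\in\Omega),
\end{align*}
and let $\Ee_\Omega$ and $\operatorname{Var}_\Omega$ be the expectation and the variance given $G\in\Omega$.

\begin{lemma}\label{Lem:Poincare}
For all real $c_0,\dots,c_M$,
\begin{align}\label{Eq:Variance}
\operatorname{Var}_\Omega\Big(\sum_{k=0}^Mc_k|G_k|^2\Big)\leq\sum_{k=0}^Mc_k^2\,\Ee_\Omega|G_k|^2.
\end{align}
For all complex $c_1,\dots,c_M$ and all integers $p\geq1$,
\begin{align}\label{Eq:Moments}
\Ee_\Omega\Big|\sum_{k=1}^Mc_kG_k\Big|^{2p}\leq(p!)^2\Big(\sum_{k=1}^M|c_k|^2\Big)^p.
\end{align}
\end{lemma}

\begin{proof}
The set $\Omega$ is open, and its complement is a union of complex hyperplanes, one for each point of $\Dd(r)$. It is therefore pseudoconvex. For $|\zeta|=1$ and $|\lambda|\leq1$, the map $T_{\zeta,\lambda}:G\mapsto(\zeta\lambda^kG_k)_k$ sends $\Omega$ into itself. It preserves the conditional law when $|\lambda|=1$.

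Let $h$ be holomorphic and square integrable on $\Omega$. For $G\in\Omega$, the function $\lambda\mapsto h(T_{\zeta,\lambda}G)$ is holomorphic near the closed unit disk, so its mean over $|\lambda|=1$ is $h(\zeta G_0,0,\dots,0)$. The mean of this quantity over $|\zeta|=1$ is the constant Laurent coefficient of $h(\cdot,0,\dots,0)$ on $\Cc\setminus\{0\}$, which does not depend on $G$. Consequently $h$ is orthogonal to every centred square integrable function invariant under these rotations. Applying \eqref{Eq:Hormander} to $\sum_kc_k(|G_k|^2-\Ee_\Omega|G_k|^2)$ gives \eqref{Eq:Variance}.

Now let $\ell:=\sum_{k\geq1}c_kG_k$. The holomorphic function $h\ell^p$ vanishes at $(G_0,0,\dots,0)$, so averaging over $\lambda$ gives $\Ee_\Omega(h\ell^p)=0$. We may thus apply \eqref{Eq:Hormander} to $\bar\ell^{\,p}$, and we get
\begin{align*}
\Ee_\Omega|\ell|^{2p}\leq p^2\Big(\sum_k|c_k|^2\Big)\Ee_\Omega|\ell|^{2p-2}.
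\end{align*}
Induction on $p$ gives \eqref{Eq:Moments}.
\end{proof}

\subsection{Monotonicity and concavity}

\begin{lemma}\label{Lem:Concave}
Set $\sigma_k^2=e^{t_k}$. Then $\log H(\sigma)$ is a concave function of $(t_0,\dots,t_M)$, and it is nonincreasing in each of $t_1,\dots,t_M$.
\end{lemma}

\begin{proof}
In the variables $a_k=\sigma_kG_k$, $H(\sigma)$ is the integral of $\prod_k\pi^{-1}\exp(-t_k-e^{-t_k}|a_k|^2)$ over a fixed set. Hence $\partial\log H/\partial t_k=\Ee_\Omega|G_k|^2-1$, which is nonpositive for $k\geq1$ by \eqref{Eq:Moments}. The second derivative of $\log H$ in the direction $(c_k)_k$ is the left side of \eqref{Eq:Variance} minus its right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
Take $M=n+1$ and $\sigma_0=\dots=\sigma_n=1$, and let $\sigma_{n+1}$ decrease from $1$ to $0$. Lemma \ref{Lem:Concave} and continuity give $F_{n+1}\leq F_n$. Theorem \ref{Thm:Known} then gives $F_\infty\leq F_{n+1}$. For the concavity, note that $F_n(e^t)$ is $H(\sigma)$ for the unit disk, with $M=n$ and $\sigma_k=e^{-kt}$.
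\end{proof}

\section{The finite degree correction}\label{Sec:Main}

In this section and in the annex, $n$ is larger than a suitable absolute constant and $y^n\geq2$.

\subsection{An interpolation}

For $s\geq0$, define
\begin{align*}
f_s(z):=P_n(z)+\sqrt s\sum_{k\geq N}G_kz^k,\qquad H_s:=\Pp(f_s\in\He),\qquad f:=f_1.
\end{align*}
Then $H_0=F_n(y)$ and $H_1=F_\infty(y)$. Let $\Pi$ be the truncation of power series at degree $n$. For $s>0$, the law of $s^{-1/2}f_s$ has density
\begin{align*}
W(f):=s^Ne^{(1-s)\|\Pi f\|^2}
\end{align*}
with respect to the law of $f$. As $\He$ is invariant under multiplication by nonzero constants, $H_s=\Ee(W(f)\Un_\He(f))$, and $H_s$ is smooth in $s>0$. For $0<s\leq1$, we set
\begin{align}
\av{\Psi}&:=H_s^{-1}\,\Ee\big(\Psi(f)W(f)\Un_\He(f)\big),\notag\\
D(s)&:=-s\frac d{ds}\log H_s=s\av{\|\Pi f\|^2}-N.\label{Def:D}
\end{align}

\begin{lemma}\label{Lem:Apriori}
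One has $H_0\geq H_s\geq e^{-2/\delta}$ on $[0,1]$, and $D$ is nonnegative and nondecreasing on $(0,1]$. Moreover, $\av{|f(x)|^4}\leq C(s\delta)^{-2}$ for $x\in\Uu(r)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lem:Concave} to the truncations of $f_s$ and use continuity. This shows that $\log H_s$ is nonincreasing and concave in $\log s$. With \eqref{Eq:Crude}, the assertions on $H_s$ and $D$ follow.

Next, $\Pp(|G_0|^2>t\mid f_s\in\He)\leq e^{2/\delta-t}$, so $\Ee(|G_0|^4\mid f_s\in\He)\leq C\delta^{-2}$. By \eqref{Eq:Moments} with $p=2$, continuity and Fatou's lemma, $\Ee(|f_s(x)-G_0|^4\mid f_s\in\He)\leq4\delta^{-2}$. It remains to note that under $\av{\cdot}$, $f$ has the law of $s^{-1/2}f_s$ given $f_s\in\He$.
\end{proof}

Our goal is to show that $D(s)$ is close to $sNQ$.

\subsection{Integration by parts on the hole event}

For $x\in\Uu(r)$, define
\begin{gather*}
b_x(z):=\frac{z-x}{1-\bar xz}=-x+\delta\sum_{m\geq1}\bar x^{m-1}z^m,\\
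\xi_x(f):=\sqrt\delta\sum_{k=0}^n\bar x^{n-k}G_k,\qquad V_x(f):=e^{-(1-s)|\xi_x(f)|^2}\leq1.
\end{gather*}
For $m\geq N$, the coefficient of $z^m$ in $b_x\Pi f$ is $\sqrt\delta\,\bar x^{m-N}\xi_x(f)$. Furthermore, $b_x\Pi f$ has the same norm as $\Pi f$, vanishes at $x$, and has the same truncation as $b_xf$. Summing the geometric series, we get
\begin{align}\label{Eq:Delay}
\|\Pi(b_xf)\|^2=\|\Pi f\|^2-|\xi_x(f)|^2,\qquad\big(\Pi(b_xf)\big)(x)=-\frac{x^N}{\sqrt\delta}\,\xi_x(f).
\end{align}
In particular, $W(b_xf)=V_x(f)W(f)$.

By a \emph{test function} we mean a $C^1$ function $\Psi(f)$ of $G_0,\dots,G_n$ and of finitely many values of $f$ on $\Uu(r)$, which has polynomial growth together with its first derivatives. The operators $\partial_k,\dbar_k$ also act through these values.

\begin{lemma}\label{Lem:IBP}
For every test function $\Psi$ and $0\leq k\leq n$,
\begin{align*}
\av{(s\overline{G_k}-\partial_k)\Psi}=-\int\bar x\,x^k\av{\overline{f(x)}\,V_x\,\Psi(b_xf)}d\nu(x).
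\end{align*}
\end{lemma}

\begin{proof}
Write $f=G_kz^k+g$, and for $x\in\Uu(r)$ set
\begin{align*}
\gamma(z):=-g(z)/z^k,\qquad g_x(z):=\gamma(x)z^k+g(z)=z^k(\gamma(x)-\gamma(z)).
\end{align*}
The density of $f(x)$ at $0$ is $\delta/\pi$, and given $g$ it is $e^{-|\gamma(x)|^2}/(\pi q^k)$. The law of $f$ given $f(x)=0$ is that of $b_xf$, since both are centred complex Gaussian with covariance $b_x(z)\overline{b_x(z')}/(1-z\overline{z'})$ (see \cite{PV}). By Bayes' formula, for measurable $\Theta\geq0$,
\begin{align}\label{Eq:Bayes}
\Ee\left(q^{-k}e^{-|\gamma(x)|^2}\Theta(g_x)\right)=\delta\,\Ee\,\Theta(b_xf).
\end{align}

In particular, for fixed $x$, almost surely $x$ is a simple zero of $g_x$ and is its only zero on $\Uu(r)$. By Fubini's theorem, for almost every $g$ this holds for almost every $x$. As $\gamma$ is analytic, the exceptional $x$ form a subanalytic subset of the circle, which is therefore finite. Fix such a $g$. Outside finitely many points, the closed curve $\gamma(\Uu(r))$ is regular and is covered once.

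For $\zeta$ off this curve, the number of zeroes of $\zeta z^k+g$ in $\Dd(r)$ is $k$ plus the winding number of the curve around $\zeta$. Near a nonexceptional point $\gamma(x)$, this number is $j$ on the right of the curve and $j+1$ on its left, where $j$ is the number of zeroes of $g_x$ in the open disk. Let $\chi(g_x)$ be the indicator of $j=0$. The oriented boundary of $U:=\{\zeta:\zeta z^k+g\in\He\}$ thus consists of the arcs where $\chi(g_x)=1$, run backwards.

The function $\varphi(\zeta):=\pi^{-1}e^{-|\zeta|^2}(\Psi W)(\zeta z^k+g)$ and its gradient have Gaussian decay. Since $g_x'(x)=-x^k\gamma'(x)$, along the circle we have
\begin{align*}
d\overline{\gamma(x)}=2\pi i\,\bar xx^kq^{-k}\,\overline{g_x'(x)}\,d\nu(x).
\end{align*}
Green's formula then gives
\begin{align*}
\int_U\frac{\partial\varphi}{\partial\zeta}\,d^2\zeta=\frac i2\int_{\partial U}\varphi\,d\bar\zeta=\int\bar xx^k\,q^{-k}e^{-|\gamma(x)|^2}\,\chi(g_x)\,\overline{g_x'(x)}\,(\Psi W)(g_x)\,d\nu(x).
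\end{align*}
Now average over $g$. The left side becomes $H_s\av{(\partial_k-s\overline{G_k})\Psi}$. On the right side, use \eqref{Eq:Bayes} together with $(b_xf)'(x)=f(x)/\delta$, $W(b_xf)=V_xW(f)$, and $\chi(b_xf)=\Un_\He(f)$ almost surely. The same computation with absolute values justifies the exchange of integrals.
\end{proof}

We also need the conjugate formula in an arbitrary direction. For a linear form $\ell=\sum_{k\leq n}c_kG_k$, set $\dbar_\ell:=\sum_kc_k\dbar_k$ and $\kappa_\ell(v):=v\sum_kc_k\bar v^k$. Applying Lemma \ref{Lem:IBP} to $\overline\Psi$ and conjugating, we obtain
\begin{align}\label{Eq:IBP2}
\av{(s\ell-\dbar_\ell)\Psi}=-\int\kappa_\ell(v)\av{f(v)\,V_v\,\Psi(b_vf)}d\nu(v).
\end{align}

Two integrations by parts give an exact expression for $D$.

\begin{lemma}\label{Lem:Exact}
For $x,w\in\Uu(r)$, let
\begin{align*}
V_{x,w}(f):=V_w(f)V_x(b_wf),\qquad J(x,w):=q\,x^nw\,\frac{\bar w^N-\bar x^N}{1-\bar xw}.
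\end{align*}
Then
\begin{align*}
\big(1-(1-s)Q\big)D(s)=NQ\int\av{V_x}d\nu(x)+\iint J(x,w)\av{f(w)\overline{f(x)}\,V_{x,w}}d\nu(x)d\nu(w).
\end{align*}
Moreover,
\begin{align}\label{Eq:Fourier}
\iint J(x,w)\av{f(w)\overline{f(x)}}d\nu(x)d\nu(w)=Q^2\av{\|\Pi f\|^2}=\frac{Q^2}s\big(N+D(s)\big).
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lem:IBP} with $\Psi=G_k$ and sum over $k\leq n$. By \eqref{Def:D} and \eqref{Eq:Delay},
\begin{align}\label{Eq:First}
D(s)=\frac q{\sqrt\delta}\int x^n\av{\xi_x\,\overline{f(x)}\,V_x}d\nu(x).
\end{align}
Next take $\ell=\xi_x$ and $\Psi=\overline{f(x)}V_x$ in \eqref{Eq:IBP2}. Here
\begin{align*}
\dbar_\ell\overline{f(x)}=\sqrt\delta N\bar x^n,\qquad\dbar_\ell V_x=-(1-s)(1-Q)\xi_xV_x,\qquad\kappa_\ell(w)=\sqrt\delta\,w\,\frac{\bar x^N-\bar w^N}{\bar x-\bar w},
\end{align*}
and $V_w\Psi(b_wf)=\overline{b_w(x)}\,\overline{f(x)}\,V_{x,w}$. Therefore
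\begin{align*}
\big(1-(1-s)Q\big)\av{\xi_x\overline{f(x)}V_x}={}&\sqrt\delta N\bar x^n\av{V_x}\\
&+\sqrt\delta\int w\,\frac{\bar w^N-\bar x^N}{1-\bar xw}\av{f(w)\overline{f(x)}V_{x,w}}d\nu(w).
\end{align*}
Inserting this in \eqref{Eq:First} proves the first formula.

By rotation invariance, $\av{G_j\overline{G_k}}=0$ for $j\neq k$. Hence
\begin{align*}
\frac{\av{f(w)\overline{f(x)}}}{1-\bar xw}=\sum_{m\geq0}(\bar xw)^m\sum_{k\leq m}\av{|G_k|^2}.
\end{align*}
On the other hand, $qx^nw(\bar w^N-\bar x^N)=q^2(x\bar w)^n-Q\,\bar xw$. Against the series, the second term integrates to $0$, and the first one selects $m=n$ with the factor $q^{2n+2}=Q^2$. This proves \eqref{Eq:Fourier}.
\end{proof}

\begin{remark}
For $s=1$ all the factors $V$ equal $1$, and the lemma gives exactly $D(1)=NQ/(1-Q)$, that is,
\begin{align*}
\Ee\Big(\sum_{k=0}^n|G_k|^2\ \Big|\ f\in\He\Big)=\frac{n+1}{1-q^{n+1}}.
\end{align*}
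\end{remark}

\subsection{Decoupling of the top coefficients}

The form $\xi_x$ mostly involves coefficients of degree close to $n$, and these have little influence on $\Dd(r)$. The next lemma shows that the factors $V$ can be averaged almost as if there were no conditioning.

\begin{lemma}\label{Lem:Decouple}
Uniformly in $x,w\in\Uu(r)$ and $0<s\leq1$,
\begin{align*}
\av{V_w}&=s+O\big(\eps L^2s^{-1/2}\big),\\
\av{f(w)\overline{f(x)}\,V_{x,w}}&=s^2\av{f(w)\overline{f(x)}}+O\big(\eps L^2\delta^{-1}s^{-3/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell_1:=\xi_w(f)$ and $\ell_2:=\xi_x(b_wf)$. Then $\ell_j=\sum_{m=0}^n\widehat{e_j}(m)G_{n-m}$, where
\begin{align*}
e_1(z):=\frac{\sqrt\delta}{1-\bar wz},\qquad e_2(z):=\frac{\sqrt\delta\,b_w(z)}{1-\bar xz}.
\end{align*}
These two functions are orthonormal for $\|\cdot\|$, since $|b_w|=1$ on the unit circle and $e_2(w)=0$. They satisfy $|\widehat{e_j}(m)|\leq\sqrt\delta(1+m\delta)r^{m-1}$. With \eqref{Eq:Sizes}, this gives for $j,k\in\{1,2\}$
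\begin{align}
\dbar_{\ell_j}\overline{\ell_k}&=\Un_{j=k}-\sum_{m\geq N}\widehat{e_j}(m)\overline{\widehat{e_k}(m)}=\Un_{j=k}+O(\eps^2L^2),\label{Eq:a}\\
\big|\dbar_{\ell_j}\overline{f(x)}\big|&\leq\sum_{m\leq n}|\widehat{e_j}(m)|r^{n-m}\leq C\eps L^2\delta^{-1/2}.\label{Eq:b}
\end{align}
Let $h_m(x,v):=\sum_{k=0}^m\bar x^k\bar v^{m-k}$. The $L^1$ bound for the Dirichlet kernel reads
\begin{align}\label{Eq:Dirichlet}
\int|h_m(x,v)|\,d\nu(v)\leq Cr^m\log(m+2).
\end{align}
We have $\kappa_{\ell_1}(v)=\sqrt\delta\,v\,h_n(w,v)$ and
\begin{align*}
\kappa_{\ell_2}(v)=\sqrt\delta\,v\Big(-w\,h_n(x,v)+\delta\sum_{m=0}^{n-1}\bar w^mh_{n-1-m}(x,v)\Big),
\end{align*}
so that
\begin{align}\label{Eq:c}
\int|\kappa_{\ell_j}|\,d\nu\leq C\sqrt\delta\,\eps L^2.
\end{align}

We treat the two cases $(d,R)=(1,1)$ and $(d,R)=(2,f(w)\overline{f(x)})$ together. Set
\begin{align*}
T:=\sum_{j\leq d}|\ell_j|^2,\qquad\phi(a):=\av{Re^{-aT}}\quad(0\leq a\leq1).
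\end{align*}
The quantity to estimate is $\phi(1-s)$. For $a>0$, apply \eqref{Eq:IBP2} with $\ell=\ell_j$ and $\Psi_j:=\overline{\ell_j}Re^{-aT}$, and sum over $j\leq d$. Using \eqref{Eq:a}, $aTe^{-aT}\leq1$ and $|\ell_j|e^{-aT}\leq a^{-1/2}$, we have pointwise
\begin{align*}
\sum_{j\leq d}(s\ell_j-\dbar_{\ell_j})\Psi_j=\big((s+a)T-d\big)Re^{-aT}+O\Big(\eps^2L^2|R|+a^{-1/2}\max_j|\dbar_{\ell_j}R|\Big).
\end{align*}
For the right side of \eqref{Eq:IBP2}, we use $|V_v\Psi_j(b_vf)|\leq a^{-1/2}|R(f)|$, which holds because $|b_v|\leq1$ on $\Uu(r)$. By \eqref{Eq:b}, \eqref{Eq:c}, H\"older's inequality and Lemma \ref{Lem:Apriori}, we obtain
\begin{align*}
\big|(s+a)\phi'(a)+d\,\phi(a)\big|\leq C\eps L^2a^{-1/2}B_d,
\end{align*}
where, with $A:=(s\delta)^{-1/2}$,
\begin{align*}
B_1:=1+\sqrt\delta A\leq2s^{-1/2},\qquad B_2:=A^2+\delta^{-1/2}A+\sqrt\delta A^3\leq3\delta^{-1}s^{-3/2}.
\end{align*}
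Multiply by $(s+a)^{d-1}$, which is at most $1$ for $a\leq1-s$, and integrate over $0<a<1-s$. This gives $|\phi(1-s)-s^d\phi(0)|\leq C\eps L^2B_d$, as claimed.
\end{proof}

\begin{corollary}\label{Cor:D}
Uniformly in $0<s\leq1$, one has $D(s)=NQ\big(s+O(\eps L^3s^{-3/2})\big)$.
\end{corollary}

\begin{proof}
Since $|J(x,w)|=qr^N|h_n(x,w)|\,|b_w(x)|$, \eqref{Eq:Dirichlet} gives $\iint|J|\,d\nu\,d\nu\leq CQL$. Insert Lemma \ref{Lem:Decouple} in Lemma \ref{Lem:Exact}, and use \eqref{Eq:Fourier} and $\delta^{-1}\leq2N$. We get
\begin{align*}
\big(1-(1-s)Q-sQ^2\big)D(s)=sNQ(1+Q)+O\big(NQ\,\eps L^3s^{-3/2}\big).
\end{align*}
The factor on the left lies in $[1-Q,1]$, and $Q\leq\min(\eps,1/4)$.
\end{proof}

\subsection{Proof of the main theorem}

Corollary \ref{Cor:D} deteriorates as $s\to0$. For small $s$ we use instead the monotonicity of $D$ and the following estimate, proved in the annex.

\begin{lemma}\label{Lem:Small}
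There is an absolute constant $C_1\geq1$ such that $H_{s_1}\geq(1-Ce^{-2L})H_0$ for $s_1:=e^{-C_1L^4}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $s_0:=\eps^{2/5}$, so that $s_1\leq s_0<1$. We have
\begin{align*}
\log\frac{F_n(y)}{F_\infty(y)}=\int_{s_0}^1D(s)\frac{ds}s+\int_{s_1}^{s_0}D(s)\frac{ds}s+\log\frac{H_0}{H_{s_1}}.
\end{align*}

\noindent\textbf{Main contribution.} By Corollary \ref{Cor:D}, the first integral equals
\begin{align*}
NQ\big(1-s_0+O(\eps L^3s_0^{-3/2})\big)=NQ\big(1+O(\eps^{2/5}L^3)\big).
\end{align*}

\noindent\textbf{Remainder.} Since $D$ is nonnegative and nondecreasing, Corollary \ref{Cor:D} at $s=s_0$ gives
\begin{align*}
0\leq\int_{s_1}^{s_0}D(s)\frac{ds}s\leq D(s_0)\log\frac1{s_1}\leq CNQ\,\eps^{2/5}L^7.
\end{align*}
By Lemmas \ref{Lem:Apriori} and \ref{Lem:Small}, the last term lies between $0$ and $Ce^{-2L}\leq CNQ\eps$.

The total is thus $NQ(1+O(\eps^{2/5}L^7))$. For $n\geq24$ one has $\eps^{2/5}\leq y^{-n/3}y^{-n/20}$. Since $L\leq\log N+4\log(y^n)$, one also has $y^{-n/20}L^7\leq C(\log n)^7$. The theorem follows.
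\end{proof}

\section{Speed of convergence and range of validity}\label{Sec:Cor}

\begin{proof}[Proof of Corollary \ref{Cor:Speed}]
Write $y(t):=e^{t/(2\sqrt N)}$ for $t\in\Rr$, and $E_n(t):=F_n(y(t))-F_\infty(y(t))\geq0$. For $t>0$ we have $Q=e^{-t\sqrt N}$. By Theorem \ref{Thm:Main}, uniformly in $t\geq1/2$,
\begin{align}\label{Eq:Difference}
E_n(t)=(1+o(1))\,Ne^{-t\sqrt N}F_\infty(y(t)).
\end{align}
With \eqref{Eq:Eta}, this gives uniformly in $t\in[1/2,3]$
\begin{align*}
E_n(t)=(1+o(1))\,N^{5/4}\sqrt{\frac{2\pi}t}\,\exp\left(-\sqrt N\Big(t+\frac{\pi^2}{6t}\Big)\right).
\end{align*}
The function $t+\pi^2/(6t)$ has a unique minimum, equal to $\pi\sqrt{2/3}$, at $t=\pi/\sqrt6$. At that point $\sqrt{2\pi/t}=24^{1/4}$. The supremum of $E_n$ over $[1/2,3]$ is therefore equivalent to $24^{1/4}N^{5/4}e^{-\pi\sqrt{2N/3}}$.

For $t\geq3$ and large $n$, \eqref{Eq:Difference} gives $E_n(t)\leq2Ne^{-3\sqrt N}$. For $t\leq1/2$, it gives
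\begin{align*}
E_n(t)\leq F_n(y(1/2))\sim F_\infty(y(1/2))=e^{-(\pi^2/3+o(1))\sqrt N}.
\end{align*}
Both ranges are negligible, because $\pi\sqrt{2/3}<3<\pi^2/3$. Replacing $N$ by $n$ does not change the equivalent, and the expression with $p(n)$ follows from \eqref{Eq:Eta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Range}]
Suppose first that $\lambda<\infty$. Then $y_n^n\geq n^{1/3}$ for large $n$, so the relative error in Theorem \ref{Thm:Main} tends to $0$. Moreover $(n+1)y_n^{-2(n+1)}\to\lambda$: this is clear if $\lambda=0$, and otherwise $y_n\to1$. The ratio thus tends to $e^\lambda$.

If $\lambda=\infty$, then again $y_n\to1$. Fix $\Lambda>0$, and let $m=m(n)$ be the least integer $m\geq n$ such that $my_n^{-2m}\leq\Lambda$. For large $n$ one has $m>n$, and minimality gives $my_n^{-2m}\to\Lambda$. By Theorem \ref{Thm:Lower} and the previous argument in degree $m$,
\begin{align*}
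\frac{F_n(y_n)}{F_\infty(y_n)}\geq\frac{F_m(y_n)}{F_\infty(y_n)}\longrightarrow e^\Lambda.
\end{align*}
As $\Lambda$ is arbitrary, the ratio tends to infinity. The necessary and sufficient condition follows by extracting subsequences. The last formula is the case $\lambda=e^{-t}$, combined with \eqref{Eq:Eta} for $\tau=(\log n+t)/n$.
\end{proof}

\begin{remark}
The $n\times n$ truncation of a Haar unitary matrix of size $n+1$, used in \cite{BA}, has eigenvalue density proportional to the squared modulus of the Vandermonde determinant on $\Dd(1)^n$ \cite{ZS}. Its hole probability for $\Dd(r)$ is $\prod_{k\leq n}(1-q^k)$, which also tends to $F_\infty(y)$. The logarithm of the ratio is then equivalent to $Q/\delta$ as $Q\to0$. In the range where Theorem \ref{Thm:Main} is an equivalent, the correction for the polynomial is larger by the factor $N\delta\to\infty$. The matrix model has the right limit, but it does not predict the size of the correction.
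\end{remark}

\section{Conclusion and perspectives}\label{Sec:Conclusion}

Two scales govern the approximation of $F_n$ by $F_\infty$. The absolute error is largest at $y-1\sim\pi/\sqrt{24n}$, and the relative error becomes of order one at $y-1=(\log n+O(1))/(2n)$. Both lie above the scale $1/n$ of the transition problem raised in \cite{BA}. At that scale Theorem \ref{Thm:Lower} still applies, but Theorem \ref{Thm:Main} gives no equivalent. We have not optimised its exponents $1/3$ and $7$.

\begin{question}
Can the factor $(\log n)^7$ be removed from Theorem \ref{Thm:Main}?
\end{question}

Both \eqref{Eq:Hormander} and Lemma \ref{Lem:IBP} rely on the coefficients being complex Gaussian. We do not know whether $\rho_n$ is stochastically increasing in $n$ for real Gaussian coefficients.

\section{Annex: The minimum modulus on the hole event}

We prove Lemma \ref{Lem:Small}. Let $\mathbf P$ and $\mathbf E$ denote the probability and the expectation given $P_n\in\He$. Call an event \emph{typical} if its $\mathbf P$-probability is at least $1-Ce^{-2L}$. We show that typically
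\begin{align}\label{Eq:MinMod}
\min_{\Uu(r)}|P_n|\geq e^{-CL^4}.
\end{align}
This is enough. Indeed, $\sum_{k\geq N}|G_k|r^k$ is independent of $P_n$ and has mean at most $2/\delta\leq4N$, so it is typically at most $e^{3L}$. For $C_1$ large, Rouch\'e's theorem then shows that $f_{s_1}\in\He$ is typical.

\medskip
\noindent\textbf{Step 1: the norm.} The event $P_n\in\He$ depends only on $P_n/\|P_n\|$, so it is independent of $\|P_n\|$. Thus $\mathbf E\|P_n\|^2=N$, and typically $\|P_n\|^2\leq e^{3L}$.

\medskip
\noindent\textbf{Step 2: the distance from the zeroes to the circle.} Let $\psi(t):=\log F_n(e^t)\leq0$, $t_0:=\log y\geq\delta/2$ and $\eta:=e^{-5L}\leq t_0/2$. By Theorem \ref{Thm:Lower} and \eqref{Eq:Crude}, $\psi(t_0/2)\geq-2/(1-r)\geq-4/\delta$. The concavity of $\psi$ gives
\begin{align*}
\psi(t_0)-\psi(t_0-\eta)\leq\frac{2\eta}{t_0}\big(\psi(t_0)-\psi(t_0/2)\big)\leq\frac{16\eta}{\delta^2}\leq64e^{-3L}.
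\end{align*}
Hence $P_n$ typically has no zero in $\Dd(re^\eta)$. All its zeroes are then at distance at least $r\eta\geq e^{-6L}$ from $\Uu(r)$.

\medskip
\noindent\textbf{Step 3: the constant term.} Let $K:=\lceil1/(2\delta)\rceil$ and $\omega:=e^{2i\pi/K}$. Note that $K\leq N$, $K\leq3/(2\delta)$ and $q^{K-1}\geq1/2$. For $x\in\Uu(r)$, the terms of degree less than $K$ contribute to the covariance matrix of $(P_n(\omega^jx))_{0\leq j<K}$ a matrix with eigenvalues $Kq^k\geq K/2$, $0\leq k<K$. Under $\Pp$, this vector is therefore distributed as $Z+Z'$, where the $Z_j$ are independent complex Gaussians of variance $K/2$ and $Z'$ is independent of $Z$. For every $a\in\Cc$ one has $\Ee|Z_j+a|^{-1}\leq\Ee|Z_j|^{-1}=\sqrt{2\pi/K}$, so
\begin{align*}
\Ee\prod_{j<K}|P_n(\omega^jx)|^{-1}\leq(2\pi/K)^{K/2}.
\end{align*}
On the hole event, $\log|P_n|$ is harmonic on $\Dd(r)$. The mean value property and Jensen's inequality give
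\begin{align*}
|G_0|^{-K}\leq\int\prod_{j<K}|P_n(\omega^jx)|^{-1}d\nu(x).
\end{align*}
Since $H_0\geq e^{-2/\delta}\geq e^{-4K}$, we get $\mathbf E|G_0|^{-K}\leq(C_0/\sqrt K)^K$ with $C_0:=e^4\sqrt{2\pi}$. By Markov's inequality, typically
\begin{align*}
|G_0|\geq\beta:=C_0^{-1}\sqrt K\,e^{-2L/K}.
\end{align*}

\medskip
\noindent\textbf{Step 4: a net of interior points.} Let $\alpha:=C_2L^2/K$, with $C_2$ a large absolute constant, and $z_j:=\max(1-\alpha,0)\,\omega^j$. We claim that typically $|P_n(z_j)|\geq\beta/2$ for all $j$.

If $\alpha\geq1$, then $z_j=0$ and this is Step 3. Otherwise $K\geq L$, so $\beta\geq c\sqrt K$. Apply \eqref{Eq:Moments} to $P_n(z_j)-G_0$ with $p:=\lceil2L\rceil$. As $\sum_{k\geq1}|z_j|^{2k}\leq1/\alpha$,
\begin{align*}
\mathbf P\big(|P_n(z_j)-G_0|>\beta/2\big)\leq\left(\frac{4p^2}{\alpha\beta^2}\right)^p\leq\left(\frac C{C_2}\right)^p\leq e^{-4L}
\end{align*}
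for $C_2$ large enough. A union bound over the $K\leq e^L$ points proves the claim.

\medskip
\noindent\textbf{Step 5: propagation to the circle.} Assume the four typical events above, and let $x\in\Uu(r)$. For some $j$,
\begin{align*}
|x-z_j|\leq\delta+\pi/K+\alpha\leq2\alpha.
\end{align*}
Let $\Delta$ be the open disk of centre $z_j$ and radius $4\alpha$. Since $N\alpha\leq2C_2L^2N\delta\leq CL^3$,
\begin{align*}
S:=\sup_\Delta|P_n|\leq\sqrt N\,\|P_n\|\,(1+4\alpha)^n\leq e^{CL^3}.
\end{align*}
Also $|P_n(z_j)|\geq\beta/2\geq e^{-CL}$. The function $u:=\log(S/|P_n|)$ thus satisfies $u(z_j)\leq CL^3$.

On $\Delta$, $u$ is the sum of a nonnegative harmonic function and of the Green functions $g_\Delta(\cdot,\zeta)$ of the zeroes $\zeta\in\Delta$ of $P_n$. By Harnack's inequality, the harmonic part and each term with $|\zeta-z_j|\geq3\alpha$ is at most $5$ times larger at $x$ than at $z_j$. For the remaining zeroes, Step 2 gives
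\begin{align*}
g_\Delta(x,\zeta)\leq\log\frac{8\alpha}{|x-\zeta|}\leq CL,\qquad\text{while}\qquad g_\Delta(z_j,\zeta)\geq\log\frac43.
\end{align*}
Summing, $u(x)\leq CL\,u(z_j)\leq CL^4$. As $S\geq|P_n(z_j)|\geq e^{-CL}$, this proves \eqref{Eq:MinMod}, and with it Lemma \ref{Lem:Small}. \qed

\end{document}
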